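# On the Polylogarithmic Complexity of Proximal Gradient Methods with Momentum for the Sparse Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal gradient method with momentum for coercive objectives that add a sum of Euclidean norms, such as the sparse group Lasso penalty, to a smooth loss $h(Ax)$. Here $h$ is strongly convex on bounded sets and $A$ is arbitrary. For any momentum parameters in $[0,1]$, including those of FISTA, and the usual constant or backtracking stepsizes, we prove that only $O(\log^{d+1}(1/\varepsilon))$ iterations of the entire run have a residual larger than $\varepsilon$, where $d$ is the dimension of the solution set. The constant depends on the instance, the stepsize range and the size of the starting points, but not on the momentum. Uniqueness, strict complementarity and restarts are not required. For the weighted Lasso, the bound also holds with exponent $\max\{d,2\}$. In the other direction, we construct a weighted Lasso problem with $d=2$ and a starting point for which every FISTA iterate has objective gap at least $\exp(-C\sqrt{k})$. Thus even the best FISTA iterate need not converge linearly, and the order $\log^2(1/\varepsilon)$ is sharp for weighted Lasso problems with $d=2$.

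**Keywords** Proximal gradient method · FISTA · Error bound · Iteration complexity · Sparse group Lasso

## 1 Introduction

This paper concerns the convex problem

$$\min_{x\in\mathbb R^n}F(x)=f_1(x)+f_2(x),\tag{1}$$

where

$$f_1(x)=\sum_{J\in\mathcal J}\|B_Jx\|,\qquad f_2(x)=h(Ax).\tag{2}$$

Here $\mathcal J$ is a finite set, $\|\cdot\|$ is the Euclidean norm, and $A$ and $B_J$ are arbitrary matrices. The loss $h$ is smooth and strongly convex on bounded sets, and $F$ is coercive. We write $F^*$ for the optimal value, $\bar X$ for the solution set, and $d=\dim\bar X$.

### 1.1 Motivating Applications

**Example 1** The sparse group Lasso [14] minimizes

$$\tfrac12\|Ax-b\|^2+\sum_{J}w_J\|x_J\|+\lambda\|x\|_1,$$

where the groups $J$ partition the variables. Taking the $B_J$ to be scaled coordinate projections puts it in the form (1). The group Lasso and the Lasso are special cases. If features are repeated or otherwise dependent, $d$ can be positive.

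**Example 2** The logistic loss $h(u)=\sum_i(\log(1+e^{u_i})-b_iu_i)$, with $b_i\in\{0,1\}$, is nonnegative and strongly convex on bounded sets. Hence (1) includes logistic regression with any penalty (2) that is a norm.

**Example 3** The matrices $B_J$ may involve common variables. Overlapping group penalties and isotropic total variation are therefore covered whenever $F$ is coercive.

### 1.2 Proximal Gradient Method with Momentum

Let $\operatorname{prox}_\varphi(z)$ be the minimizer of $\varphi+\frac12\|\cdot-z\|^2$. Starting from $x^{-1}$ and $x^0$, we consider the iteration

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{prox}_{\alpha_kf_1}\big(y^k-\alpha_k\nabla f_2(y^k)\big),\tag{3}$$

with $\beta_k\in[0,1]$. The choice $\beta_k=0$ gives the proximal gradient method. FISTA [3] takes $x^{-1}=x^0$ and, for $k\ge1$,

$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_1=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,$$

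so that $k(1-\beta_k)\to3$. Restart heuristics [13] reset $\beta_k$ to zero according to the observed iterates. Accuracy is measured by the residual

$$r^k=y^k-x^{k+1}.$$

Without momentum, the convergence rate is well understood. Building on Luo and Tseng [11] and Tseng [17], Zhang, Jiang and Luo [19] proved an error bound for the sparse group Lasso and deduced linear convergence for every matrix $A$. Their theorem needs neither a unique solution nor strict complementarity. General frameworks for such bounds appear in [5, 20].

The known linear rates with momentum need further hypotheses. Wen, Chen and Pong [18] work under the error bound but require $\sup_k\beta_k<1$, which excludes FISTA. Suitably scheduled restarts also give a linear rate [6]. FISTA itself converges linearly under strong convexity [2, 9], and locally under uniqueness and nondegeneracy assumptions [10, 16]. Johnstone and Moulin [8] allow multiple solutions, under strict complementarity and with a fixed momentum below one. Under quadratic growth alone, Aujol, Dossal, Labarrière and Rondepierre [1] obtain polynomial rates. We know of no earlier superpolynomial guarantee for FISTA that covers every Lasso instance.

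We ask how much of the unconditional theorem of [19] survives when momentum is added. Let

$$N(\varepsilon)=\#\{k\ge0:\ \|r^k\|>\varepsilon\}.\tag{4}$$

This counts the inaccurate iterations in the whole infinite run. In particular, the stopping test $\|r^k\|\le\varepsilon$ is met at some $k\le N(\varepsilon)$. Under assumptions (A1)–(A3) of Sect. 2, we prove three results.

- For every momentum sequence in $[0,1]$, even an adversarial one, $N(\varepsilon)=O(\log^{d+1}(1/\varepsilon))$ (Theorem 1).
- For a weighted $\ell_1$ penalty, $N(\varepsilon)=O(\log^{\max\{d,2\}}(1/\varepsilon))$ (Theorem 2).
- On one weighted Lasso instance with $d=2$, and from one fixed starting point, FISTA needs $\Omega(\log^2(1/\varepsilon))$ iterations to produce any $\varepsilon$-accurate iterate (Theorem 3).

The proofs treat the iterate as a particle that moves freely along the polytope $\bar X$ and loses energy when it strikes the boundary. The error bound alone does not suffice, since Theorem 1 fails for curved solution sets (Remark 1).

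This picture has precedents outside optimization. Sinai [15] bounded the number of elastic collisions in a polyhedral angle. Our lower bound uses the threshold of inelastic collapse in a wedge, which is known from granular mechanics [4, 12]. We borrow these ideas, but the proofs use no theorem from those papers.

## 2 Preliminaries

Write $\mathcal D(x,y)=f_2(x)-f_2(y)-\langle\nabla f_2(y),x-y\rangle$.

**Assumptions**

(A1) $h$ has a Lipschitz continuous gradient and is strongly convex on every bounded convex set.

(A2) $F(x)\to\infty$ as $\|x\|\to\infty$.

(A3) $\beta_k\in[0,1]$, the stepsizes satisfy $\bar\alpha\ge\alpha_0\ge\alpha_1\ge\cdots\ge\underline\alpha>0$, and

$$2\alpha_k\mathcal D(x^{k+1},y^k)\le\|r^k\|^2.\tag{5}$$

The stepsize conditions hold for any constant stepsize at most $1/L$, where $L$ is the Lipschitz constant of $\nabla f_2$. They also hold for the backtracking rule of [3].

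Fix $R$ with $\|x^{-1}\|,\|x^0\|\le R$. In Sects. 2 and 3 and Appendix A, constants depend only on the problem, $\underline\alpha$, $\bar\alpha$ and $R$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The first proposition is a standard consequence of Hoffman's bound (cf. [5, 20]). We include the short proof.

**Proposition 1** *Under* (A1) *and* (A2), *$\bar X$ is a polytope on which $Ax$ is constant. On every bounded set there is $c>0$ such that*

$$F(x)-F^*\ge c\operatorname{dist}^2(x,\bar X).\tag{6}$$

*Proof* Fix $\bar x\in\bar X$. By optimality, there are vectors $\zeta_J$ with $\|\zeta_J\|\le1$, $\langle\zeta_J,B_J\bar x\rangle=\|B_J\bar x\|$ and $\nabla f_2(\bar x)+\sum_JB_J^T\zeta_J=0$. Therefore

$$F(x)-F^*=\mathcal D(x,\bar x)+\sum_J\big(\|B_Jx\|-\langle\zeta_J,B_Jx\rangle\big).$$

Let $K_J=\mathbb R_+\zeta_J$ if $\|\zeta_J\|=1$, and $K_J=\{0\}$ otherwise. For a unit vector $\zeta$ we have $2\|z\|(\|z\|-\langle\zeta,z\rangle)=\big\|z-\|z\|\zeta\big\|^2$. Thus, on a bounded set, the $J$th summand is at least $c\operatorname{dist}^2(B_Jx,K_J)$, and $\mathcal D(x,\bar x)\ge c\|Ax-A\bar x\|^2$. It follows that

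$$\bar X=\{x:\ Ax=A\bar x,\ B_Jx\in K_J\text{ for all }J\}.$$

This is a bounded polyhedron, and Hoffman's bound [7] gives (6). □

Let $\mathcal U\subseteq\ker A$ be the subspace parallel to $\operatorname{aff}\bar X$, and let $P$ be the orthogonal projector onto $\mathcal U$. Let $\bar x^k$ be the point of $\bar X$ nearest to $x^k$. The velocity $v^k=x^k-x^{k-1}$ satisfies

$$v^{k+1}=\beta_kv^k-r^k.\tag{7}$$

The next proposition splits the energy of the iteration in two. One part, $\|Pv^k\|^2$, comes from motion along $\bar X$. The other part, $a_k^2$, causes dissipation at a fixed rate.

**Proposition 2** *Under* (A1)–(A3), *the points $x^k$ and $y^k$ stay in a fixed ball. There are constants $c_0\in(0,\frac14]$ and $C_0\ge1$ such that, for all $k\ge 0$,*

$$\operatorname{dist}(x^{k+1},\bar X)\le C_0\|r^k\|,\qquad F(x^{k+1})-F^*\le C_0\|r^k\|^2.\tag{8}$$

*Moreover, there are numbers $a_k\in[0,C_0]$ such that, for all $k\ge2$,*

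$$\operatorname{dist}(x^k,\bar X)+\|r^{k-1}\|+\|v^k-Pv^k\|\le C_0a_k,\tag{9}$$

$$\langle r^k,x-\bar x^{k+1}\rangle\le C_0a_{k+1}^2\quad\text{for all }x\in\bar X,\tag{10}$$

$$a_{k+1}^2+\|Pv^{k+1}\|^2\le a_k^2+\beta_k^2\|Pv^k\|^2-2c_0(a_k^2+a_{k+1}^2).\tag{11}$$

*Proof* Since $r^k/\alpha_k-\nabla f_2(y^k)\in\partial f_1(x^{k+1})$, every $x$ satisfies

$$F(x^{k+1})-F(x)\le\alpha_k^{-1}\langle r^k,x^{k+1}-x\rangle+\mathcal D(x^{k+1},y^k)-\mathcal D(x,y^k).\tag{12}$$

Put $G_k=2\alpha_k(F(x^k)-F^*)$. Taking $x=x^k$ and using (7) and $\alpha_{k+1}\le\alpha_k$, we get

$$G_{k+1}+\|v^{k+1}\|^2\le G_k+\beta_k^2\|v^k\|^2-\big[\|r^k\|^2-2\alpha_k\mathcal D(x^{k+1},y^k)\big]-2\alpha_k\mathcal D(x^k,y^k).\tag{13}$$

The bracket is nonnegative by (5). Hence $G_k+\|v^k\|^2$ is nonincreasing, and (A2) gives boundedness.

For $x\in\bar X$, (12) and (5) give

$$0\le G_{k+1}\le2\langle r^k,x^{k+1}-x\rangle+\|r^k\|^2.\tag{14}$$

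Taking $x=\bar x^{k+1}$ and applying (6) proves (8).

Let $\Pi$ be the projector onto the row space of $A$. By (A1), there are constants $0<\sigma\le1\le\Sigma$ such that

$$\sigma\|\Pi(x-y)\|^2\le2\alpha_k\mathcal D(x,y)\le\Sigma\|\Pi(x-y)\|^2$$

on the ball containing the iterates. Set $\theta=\sigma/(4\Sigma)$. The bracket in (13) is at least $\theta$ times itself, so by (7) it is at least

$$\theta\|r^k\|^2-\tfrac\sigma2\big(\|\Pi v^k\|^2+\|\Pi v^{k+1}\|^2\big).$$

Write $\tilde v^k=v^k-Pv^k$, so that $\Pi v^k=\Pi\tilde v^k$. Then

$$\beta_k^2\|\tilde v^k\|^2-2\alpha_k\mathcal D(x^k,y^k)\le\beta_k^2\big(\|\tilde v^k\|^2-\sigma\|\Pi v^k\|^2\big)\le\|\tilde v^k\|^2-\sigma\|\Pi v^k\|^2 .$$

With $W_k=G_k+\|\tilde v^k\|^2-\frac\sigma2\|\Pi v^k\|^2$, inequality (13) now gives

$$W_{k+1}+\|Pv^{k+1}\|^2\le W_k+\beta_k^2\|Pv^k\|^2-\theta\|r^k\|^2.\tag{15}$$

Define $a_k^2=W_k+\frac\theta2\|r^{k-1}\|^2+\frac\theta4\|r^{k-2}\|^2$. Since $W_k\ge\frac12\|\tilde v^k\|^2$, (8) implies (9), and then (14) implies (10).

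Finally, $\|\tilde v^k\|\le\operatorname{dist}(x^k,\bar X)+\operatorname{dist}(x^{k-1},\bar X)$, so (8) gives $a_k^2\le C(\|r^{k-1}\|^2+\|r^{k-2}\|^2)$. By (15),

$$a_{k+1}^2+\|Pv^{k+1}\|^2\le a_k^2+\beta_k^2\|Pv^k\|^2-\tfrac\theta4\big(\|r^k\|^2+\|r^{k-1}\|^2+\|r^{k-2}\|^2\big).$$

These two inequalities prove (11). □

## 3 Polylogarithmic Complexity

**Theorem 1** *Consider problem* (1)–(2) *and iteration* (3) *under* (A1)–(A3). *There is a constant $C$, independent of the momentum parameters, such that*

$$N(\varepsilon)\le C\log^{d+1}(1/\varepsilon)\qquad\text{for }0<\varepsilon\le\tfrac12.$$

*Consequently, for every $K\ge 1$, at least half of the iterates $x^1,\dots,x^K$ satisfy*

$$F(x^k)-F^*\le C\exp\big(-cK^{1/(d+1)}\big).$$

The proof attaches an energy to each set of constraints of $\bar X$. Write

$$\bar X=\{x\in\operatorname{aff}\bar X:\ s_i(x)\ge0\text{ for }i\in I_0\},$$

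where $I_0$ is finite and each $s_i$ is an affine function on $\mathbb R^n$ with unit gradient $n_i\in\mathcal U$. Redundant constraints are allowed. For $I\subseteq I_0$, let $\mathcal N_I=\operatorname{span}\{n_i:i\in I\}$, and let $P_I$ be the projector onto $\mathcal N_I$. We call $\dim\mathcal N_I$ the *rank* of $I$, and we put

$$e_I(k)=\big(a_k^2+\|P_Iv^k\|^2\big)^{1/2}.$$

Fix any constant $\Lambda\ge4C_0/c_0$. A finite interval of integers $T\subset[2,\infty)$ is an *$I$-passage* if

$$\min_{k\in T}s_i(x^k)\ge\Lambda\max_{k\in T}e_{I\cup\{i\}}(k)\qquad\text{for every }i\in I_0\setminus I.\tag{16}$$

Informally, the constraints outside $I$ remain many steps away during $T$. A subinterval of an $I$-passage is again an $I$-passage. We use two lemmas.

**Lemma 1** *If $k$ and $k+1$ belong to an $I$-passage, then*

$$e_I(k+1)^2\le e_I(k)^2-c_0(a_k^2+a_{k+1}^2)-(1-\beta_k^2)\|P_Iv^k\|^2.\tag{17}$$

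*Proof* Let $Q=P-P_I$ and $q=Q(v^{k+1}+\beta_kv^k)$. For $i\in I$ we have $\langle n_i,q\rangle=0$.

For $i\notin I$, let $M_i$ be the maximum in (16). The vector $Qn_i$ lies in $\mathcal N_{I\cup\{i\}}$ and has norm at most one, so $|\langle n_i,q\rangle|\le2M_i$. By (9) and (16), $s_i(\bar x^{k+1})\ge(\Lambda-C_0)M_i\ge\Lambda M_i/2$.

Hence $\bar x^{k+1}+\frac\Lambda4q\in\bar X$. Applying (7) and (10), we obtain

$$\beta_k^2\|Qv^k\|^2-\|Qv^{k+1}\|^2=\langle r^k,q\rangle\le\frac{4C_0}\Lambda a_{k+1}^2\le c_0a_{k+1}^2.$$

Adding this to (11) proves (17). □

Let $N_T(\varepsilon)=\#\{k\in T:a_k>\varepsilon\}$ and $\log_+=\max\{\log,0\}$. Part (a) of the next lemma says that the velocity cannot turn appreciably without a definite loss of energy.

**Lemma 2** *There are an integer $M$ and constants $\eta_p\in(0,1)$ and $K_p$, for $0\le p\le d$, with the following properties. Let $T=[j,j']$ be an $I$-passage, let $I$ have rank $p$, and put $e=e_I(j)$.*

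(a) *Suppose that $p\ge1$, $j'>j$, $e>0$ and $e_I(j')^2\ge(1-\eta_p^2)e^2$. Then*

$$\|P_Iv^j\|\ge e/2,\qquad\|P_Iv^k-P_Iv^j\|\le e/4\quad(k\in T).$$

*Moreover, there is $I'\subset I$ of rank less than $p$ such that $[j+M,j'-M]$, if nonempty, is an $I'$-passage on which $s_i(x^k)\ge\Lambda e$ for all $i\in I\setminus I'$.*

(b) *For every $\varepsilon>0$, we have $N_T(\varepsilon)\le K_p\big(1+\log_+(e/\varepsilon)\big)^{p+1}$.*

*Proof* There are finitely many sets $I$. We can therefore choose $\delta\in(0,\frac14]$ such that

$$\max_{i\in I}|\langle n_i,u\rangle|>4\delta\|u\|\quad\text{for all }I\subseteq I_0\text{ and all }u\in\mathcal N_I\setminus\{0\}.\tag{18}$$

Set $M=\lceil(\Lambda+C_0)/\delta\rceil$. We argue by induction on $p$, taking $K_p$ nondecreasing. If $p=0$, then $e_I(k)=a_k$ decays geometrically by (17), which proves (b). Now let $p\ge1$ and assume (b) for smaller ranks.

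*Proof of* (a). Write $\eta=\eta_p$, to be chosen small. Summing (17) over $T$ shows that $a_k\le\eta e/\sqrt{c_0}$ on $T$. For small $\eta$, this gives $e/2\le\|P_Iv^k\|\le e$ on $T$. Summing (17) again, we find

$$\sum_{k=j}^{j'-1}(1-\beta_k)\le\sum_{k=j}^{j'-1}(1-\beta_k^2)\le4\eta^2.$$

Put $\bar v=P_Iv^j$ and

$$I'=\{i\in I:\ |\langle n_i,\bar v\rangle|\le2\delta e\}.$$

If $I'$ had rank $p$, then $\bar v$ would lie in $\mathcal N_{I'}$, contradicting (18). So its rank is smaller.

Let $j''\le j'$ be maximal such that $\|P_Iv^k-\bar v\|\le\delta e$ for all $k\in[j,j'']$. Take $i\in I\setminus I'$. On $[j,j'']$, the increments $s_i(x^k)-s_i(x^{k-1})=\langle n_i,v^k\rangle$ have a constant sign and magnitude at least $\delta e$. Also $s_i(x^k)\ge-C_0e$ by (9). Hence

$$s_i(x^k)\ge M\delta e-C_0e\ge\Lambda e\qquad\text{on }T'=[j+M,j''-M].$$

For these $i$ we have $e_{I'\cup\{i\}}\le e_I\le e$, while for $i\notin I$ we have $e_{I'\cup\{i\}}\le e_{I\cup\{i\}}$. Thus $T'$ is an $I'$-passage, unless it is empty.

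It remains to show that $j''=j'$. Suppose that $j''<j'$. We have $\sum_{k\in T'}a_k=\int_0^\infty N_{T'}(t)\,dt$, so the induction hypothesis gives

$$\sum_{k=j}^{j''+1}a_k\le\omega(\eta)\,e,\qquad\omega(\eta)=\frac{(2M+1)\eta}{\sqrt{c_0}}+K_{p-1}\int_0^{\eta/\sqrt{c_0}}\big(1+\log_+(1/t)\big)^p\,dt.$$

By (7) and (9),

$$\|P_Iv^{j''+1}-\bar v\|\le\sum_{k=j}^{j''}\big((1-\beta_k)e+\|r^k\|\big)\le\big(4\eta^2+C_0\omega(\eta)\big)e.$$

Since $\omega(\eta)\to0$ as $\eta\to0$, we can fix $\eta$ so that the right side is at most $\delta e$. This contradicts the maximality of $j''$.

*Proof of* (b). Partition $T$ from left to right into *epochs*. An epoch is a maximal interval on which $e_I^2$ stays at or above $1-\eta_p^2$ times its value at the first index. Each epoch starts with an energy $e_I^2$ smaller than $1-\eta_p^2$ times the starting energy of the previous one.

Hence at most $C(1+\log_+(e/\varepsilon))$ epochs start with $e_I>\varepsilon$. The other epochs contribute nothing to $N_T(\varepsilon)$, because $a_k\le e_I(k)$. By (a) and the induction hypothesis, each epoch contributes at most $2M+K_{p-1}(1+\log_+(e/\varepsilon))^p$. This proves (b). □

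*Proof of Theorem 1* Every interval $[2,K]$ is an $I_0$-passage, since (16) is then vacuous. The rank of $I_0$ is $d$, and $e_{I_0}(2)\le C$. Lemma 2(b) and the inequality $\|r^k\|\le C_0a_{k+1}$ give the bound on $N(\varepsilon)$.

For large $K$, choose $\varepsilon$ so that this bound equals $K/2$, and apply (8). The remaining values of $K$ are covered by enlarging $C$. □

**Remark 1** The same proof applies beyond (2). Let $f_1$ be any closed convex function and $f_2$ any differentiable convex function. Suppose that $\bar X$ is a nonempty polytope, (6) holds on level sets, $F(x^0)\le R$, and (A3) holds with $(1-\theta)\|r^k\|^2$ on the right of (5) for some $\theta>0$. Then (13) gives (15) directly with $\sigma=0$, and Theorem 1 follows.

Polyhedrality cannot be dropped from this statement. Let $f_2=0$, let $f_1$ be the indicator function of the unit disc, and take $\beta_k=1$. Then (6) holds trivially. If $x^{-1}$ and $x^0$ are distinct nearby points of the circle, the angle $\gamma_k$ between $x^{k-1}$ and $x^k$ satisfies

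$$\gamma_{k+1}=\arctan\frac{\sin\gamma_k}{2-\cos\gamma_k}=\gamma_k-\gamma_k^3+O(\gamma_k^5).$$

Hence $\|r^k\|=\sqrt{5-4\cos\gamma_k}-1\sim1/(2k)$, and $N(\varepsilon)$ has order $1/\varepsilon$.

For the Lasso, one logarithm can be saved when $d\ge2$.

**Theorem 2** *In the setting of Theorem 1, suppose that $f_1(x)=\sum_iw_i|x_i|$ with all $w_i>0$. Then*

$$N(\varepsilon)\le C\log^{\max\{d,2\}}(1/\varepsilon)\qquad\text{for }0<\varepsilon\le\tfrac12.$$

Write $\ell=\log(1/\varepsilon)$. Call $I$ *concurrent* if the functions $s_i$, $i\in I$, have a common zero in $\bar X$. The following lemma is proved in Appendix A.

**Lemma 3** *In the setting of Theorem 2, the functions $s_i$ and the constant $\Lambda$ can be chosen so that $N_T(\varepsilon)\le C\ell$ for every $I$-passage $T$ with $I$ concurrent and of rank one.*

*Proof of Theorem 2* Subsets of concurrent sets are concurrent. Starting from Lemma 3, the epoch argument of Lemma 2(b) therefore gives

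$$N_T(\varepsilon)\le C\ell^{\max\{p,1\}}\tag{19}$$

for every $I$-passage with $I$ concurrent and of rank $p$.

We may assume $d\ge1$. By compactness, there is $\rho>0$ such that $I$ is concurrent whenever $\max_{i\in I}s_i\le3\rho$ at some point of $\bar X$.

Consider an epoch $[j,j']$ of an $I_0$-passage, with $e=e_{I_0}(j)>\varepsilon$. Lemma 2(a) gives $\|x^{j'}-x^j\|\ge(j'-j)e/4$, so $(j'-j)e\le C$. If $\Lambda e>\rho$, the epoch has bounded length.

Otherwise, cut the $I'$-passage supplied by Lemma 2(a) into a bounded number of intervals of at most $\rho/e$ steps. On each of them, every $s_i(x^k)$ varies by at most $\rho$. For such an interval with first index $k_1$, let

$$I''=\{i\in I':s_i(x^{k_1})\le2\rho\}.$$

The other constraints of $I'$ satisfy $s_i\ge\rho\ge\Lambda e$ on the interval, so it is an $I''$-passage. For $i\in I''$ we have $s_i(\bar x^{k_1})\le2\rho+C_0e\le3\rho$, so $I''$ is concurrent. Its rank is at most $d-1$.

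By (19), each of the $O(\ell)$ relevant epochs contributes $O(\ell^{\max\{d-1,1\}})$ indices with $a_k>\varepsilon$. The theorem now follows from (9). □

## 4 Failure of Linear Convergence

Let $w=(\sqrt7,\sqrt7,\sqrt2)/4$, which is a unit vector. For $b>0$, consider the weighted Lasso objective

$$F(x)=\tfrac12\big(\langle w,x\rangle-b-1\big)^2+\sum_{i=1}^3w_i|x_i|.\tag{20}$$

Here $L=1$. With $t_-=\max\{-t,0\}$, we have

$$F(x)-F^*=\tfrac12\big(\langle w,x\rangle-b\big)^2+2\sum_iw_i(x_i)_-.\tag{21}$$

Thus $\bar X$ is the triangle $\{x\ge0:\langle w,x\rangle=b\}$, and $d=2$.

**Theorem 3** *Let $\beta_k\in[0,1]$ be a fixed sequence such that $k(1-\beta_k)$ has a finite positive limit, as in FISTA, and let $\alpha_k=3/4$. There are $b>0$, a starting point $x^{-1}=x^0$, and $C>0$ such that iteration* (3) *applied to* (20) *satisfies*

$$F(x^k)-F^*\ge\exp(-C\sqrt k)\qquad\text{for every }k\ge1.$$

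By (8) and Theorem 2, this run first meets the test $\|r^k\|\le\varepsilon$ after $\Theta(\log^2(1/\varepsilon))$ iterations. Without momentum, $O(\log(1/\varepsilon))$ iterations suffice [19].

The stepsize and the weights are not special features. Adding a fourth variable with cost $\frac23x_4^2+|x_4|$, started at zero, makes the stepsize exactly $1/L$. An unweighted example, with larger $d$, comes from taking $w=(1,\dots,1)/4\in\mathbb R^{16}$ and a start that is constant on blocks of sizes $7$, $7$ and $2$.

In the construction, the iterates strike the sides $x_1=0$ and $x_2=0$ alternately. The $j$th flight lasts about $j$ steps, and each collision excites an oscillation that keeps the iterates away from $\bar X$ until the next one.

Put

$$o_k=\langle w,x^k\rangle-b,\qquad p^k=x^k-o_kw,\qquad u^k=p^k-p^{k-1}.$$

The iteration becomes $x^{k+1}=z^k+\iota^k$, where

$$z^k=y^k-\tfrac34\big(\langle w,y^k\rangle-b\big)w,\qquad\iota_i^k=\min\{(z_i^k)_-,\tfrac32w_i\}.\tag{22}$$

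We call $\iota^k$ the *impulse*. In these variables,

$$u^{k+1}=\beta_ku^k+\iota^k-\langle w,\iota^k\rangle w,\qquad o_{k+1}=\tfrac14\big((1+\beta_k)o_k-\beta_ko_{k-1}\big)+\langle w,\iota^k\rangle.\tag{23}$$

Near the vertex $(0,0,b/w_3)$ we have $\iota_3^k=0$, and $\iota_i^k=(z_i^k)_-$ for $i=1,2$. We call the iteration with these impulses the *local system*. It is positively homogeneous in $(p_1,p_2,o)$.

Let $\{i,i'\}=\{1,2\}$. A state $(x^{k-1},x^k)$ approaching side $i$ is described by

$$V=-u_i^k>0,\qquad\phi=1-\frac{p_i^k}V,\qquad\xi=\frac{u_{i'}^k}V,\qquad\varrho=\frac{p_{i'}^k}V,\qquad\omega=\frac{(o_{k-1},o_k)}V.$$

The *phase* $\phi$ locates the collision within a time step. It will serve as a control variable.

Set $\mu=7/16$ and $\nu=3\mu/2$, and define

$$S(\phi)=1+\nu+\nu^2+(\nu^3-\nu/4)\phi,\qquad E(\phi)=(1-\mu)S(\phi)-1,\qquad D(\phi,\xi)=\mu S(\phi)-\xi.$$

Let $\xi_*=(9-4\sqrt2)/7\approx0.4776$, and define $\phi_*\approx0.8128$ by $\mu S(\phi_*)=2\xi_*$. Since $7\xi_*^2-18\xi_*+7=0$,

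$$D(\phi_*,\xi_*)=\xi_*,\qquad E(\phi_*)=\xi_*^2.\tag{24}$$

Let $\Phi=[\phi_*-\delta,\phi_*+\delta]$, where $\delta\in(0,0.01]$ is an absolute constant fixed in Appendix B. A *stage at time $k$* is a line segment of states approaching one side, on which $\varrho>0$ and which $\phi$ maps bijectively onto $\Phi$. On a stage, $\xi$, $\varrho$ and $\omega$ are affine functions of $\phi$, because dividing by $V$ maps segments to segments.

Let $\hat\xi$ and $\hat\varrho$ be the values of $\xi$ and $\varrho$ at $\phi_*$. The *defect* of the stage is

$$\Delta=\operatorname{osc}\xi+\operatorname{osc}\log\varrho+\max\|\omega\|+1/\hat\varrho+\hat\varrho/k,$$

where $\operatorname{osc}$ denotes the maximum minus the minimum over the stage.

**Lemma 4** *There is $\Delta_0>0$ with the following property. Take a stage at time $k$ with $\Delta\le\Delta_0$ and $-2\le\hat\xi\le0.6$, and take $\hat\phi$ with $|\hat\phi-\phi_*|\le\delta/2$. Put $\hat E=E(\hat\phi)$, $\hat D=D(\hat\phi,\hat\xi)$ and $k'=k+\lfloor\hat\varrho/\hat D\rfloor$. Then the local system carries a subsegment of this stage onto a stage at time $k'$ approaching the other side. Its parameters satisfy*

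$$\frac{V'}V=\hat D+O(\Delta),\qquad\xi'=\frac{\hat E}{\hat D}+O(\Delta),\qquad\log\frac{\varrho'}{\hat\varrho}=\log\frac{\hat E}{\hat D^2}+O(\Delta),\tag{25}$$

$$\operatorname{osc}\xi'+\operatorname{osc}\log\varrho'+\max\|\omega'\|\le C/\hat\varrho.\tag{26}$$

*Along these trajectories, for $k<l\le k'$,*

$$|o_l|\ge c\,2^{-(l-k)}V,\qquad|p_1^l|+|p_2^l|+|o_l|+\|\iota^{l-1}\|\le C\hat\varrho V.\tag{27}$$

*All constants depend only on the sequence $(\beta_k)$.*

The lemma is proved in Appendix B. We use it to prove Theorem 3 in three steps.

*Proof of Theorem 3*

**Step 1: Launch.** For the moment, suppress the impulses in coordinates 1 and 2. Then $(p_3^k,o_k,u^k)$ evolves independently of $b$, $p_1$ and $p_2$. With $\mathbf e_3=(0,0,1)$,

$$u^k=\sigma_k(\mathbf e_3-w_3w),\qquad\sigma_0=0,\qquad\sigma_{k+1}=\beta_k\sigma_k+\iota_3^k.$$

Take $o_{-1}=o_0=1/4$. While $\iota_3^k$ has its maximal value $\frac32w_3$, the number $o_k$ stays equal to $1/4$ and $x_3^k$ increases by $\frac78\sigma_{k+1}$ per step. If this continued forever, $\sigma_k$ would tend to infinity, because $\beta_k\to1$.

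Hence, for large $k_0$ and any $\vartheta\in(0,\frac32w_3)$, we can choose $p_3^0$ so that the impulse is maximal for $k<k_0$ and equals $\vartheta$ at $k=k_0$. Then $x_3^k<0$ for $k\le k_0$, and $x_3^{k_0+1}=0$. Without further impulses, (23) gives

$$|o_k|\le(0.81)^{k-k_0},\qquad\sigma_k\ge(0.9)^{k-k_0}\sigma_{k_0}\qquad(k\ge k_0).$$

Fix $k_0$ so large that these estimates imply

$$|o_k|\le10^{-3}\sigma_{k+1}\quad(k\ge k_0),\qquad p_3^k\ge10\quad(k\ge k_0+2).\tag{28}$$

Then there is indeed no further impulse. Also $\sigma_k\to0$ and $(|o_{k-1}|+|o_k|)/\sigma_k\to0$.

The recurrence for $o_k$ is invertible when $\beta_k>0$. So each $o_k$ with $k>k_0$ is a nonzero linear functional of $(o_{k_0},o_{k_0+1})=(\frac14,\frac1{16}+w_3\vartheta)$, and it vanishes for at most one $\vartheta$. Fix $\vartheta$ so that none of these numbers vanishes.

**Step 2: The first stage.** We choose $\varrho_0$ large, and then $K$ large depending on $\varrho_0$. Put $V_1=-u_1^K=-u_2^K$. For $\phi\in\Phi$, set

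$$p_1^K=(1-\phi)V_1,\qquad p_2^K=(\varrho_0+\phi)V_1,\qquad b=\langle w,p^K\rangle.$$

The number $b$ is independent of $\phi$, and $b\ge1$. Subtracting the increments $u^k$ determines $p^0$, and hence a starting point for each $\phi$.

For $i=1,2$, the sequence $p_i^k$ is decreasing, with $p_i^k\ge|u_1^{k+1}|\ge0.2\sigma_{k+1}$ for $k<K$, and $p_i^K\ge0.1V_1$. By (28), $x_i^k=p_i^k+w_io_k$ is positive for all $k\le K$. The suppressed impulses therefore vanish, and we have constructed true runs of (3).

By Step 1 and (21), these runs have a positive objective gap up to time $K$. At time $K$ they form a stage with $\xi=-1$. Its defect is as small as we wish.

**Step 3: Steering.** We apply Lemma 4 repeatedly. Ignoring errors, it acts on $(\xi,\lambda)$, where $\lambda$ is $\log\varrho$ up to an additive constant, by

$$(\xi,\lambda)\longmapsto\left(\frac{E(\phi)}{D(\phi,\xi)},\ \lambda+\log\frac{E(\phi)}{D(\phi,\xi)^2}\right).\tag{29}$$

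By (24), $(\xi_*,0)$ is a fixed point when $\phi=\phi_*$. The derivative there with respect to $(\xi,\lambda)$ is

$$\mathsf A=\begin{pmatrix}1&0\\2/\xi_*&1\end{pmatrix}.$$

The derivative $\mathsf b$ with respect to $\phi$ has first entry $(\nu^3-\nu/4)\big((1-\mu)/\xi_*-\mu\big)\ne0$. Thus $\mathsf b$ and $\mathsf A\mathsf b$ are independent, and there is a row vector $\mathsf f$ for which $\mathsf A+\mathsf b\mathsf f$ is nilpotent.

Use the feedback $\phi=\phi_*+\mathsf f(\xi-\xi_*,\lambda)^T$. In a suitable norm, (29) then maps a small ball $\mathcal B$ centred at $(\xi_*,0)$ into the concentric ball of half the radius. We take $\mathcal B$ so small that $|\phi-\phi_*|\le\delta/2$ and $\xi,D\in[0.4,0.5]$ on it.

To reach $\mathcal B$, first hold $\phi=\phi_*$. Then (29) gives

$$\frac1{\xi_*-\xi'}=\frac1{\xi_*-\xi}+\frac1{\xi_*},$$

so $\xi$ increases from $-1$ towards $\xi_*$. If the defects are small, $(\hat\xi_j,0)$ therefore lies in $\mathcal B$ at a stage $j=j_0$ that is independent of $\varrho_0$ and $K$. Up to that stage, $\hat\varrho$ and $V$ change only by bounded factors.

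From stage $j_0$ on, apply the feedback to

$$(\hat\xi_j,\lambda_j),\qquad\lambda_j=\log\frac{\hat\varrho_j}{\hat\varrho_{j_0}+j-j_0}.$$

The moving denominator adds an error $O(1/\hat\varrho_j)$. By (25), this pair stays in $\mathcal B$ as long as the defects remain below a fixed threshold.

While it stays there, $\hat\varrho_j$ is between constant multiples of $\varrho_0+j$, and the time $k_j$ of stage $j$ satisfies $k_j\ge c(K+j^2)$. By (26), every defect after the first is then at most

$$C\left(\frac1{\varrho_0}+\frac{\varrho_0+j}{K+j^2}\right)\le C\left(\frac1{\varrho_0}+\frac{\varrho_0}K+\frac1{\sqrt K}\right).$$

This is below the threshold if $\varrho_0$ and then $K$ are large. By induction, the construction continues forever. The corresponding sets of starting points are nonempty, compact and nested. Choose $x^0$ in their intersection.

Along its run, $V_{j+1}\ge V_j/4$ for all $j$, and $V_{j+1}\le0.6V_j$ for $j\ge j_0$. Thus $\sup_j\hat\varrho_jV_j\le C\varrho_0V_1$, which is arbitrarily small for large $K$. By (27) and $b\ge1$, the local system agrees with (22) along this run.

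Finally, for $k_j<l\le k_{j+1}$, (27) gives

$$|o_l|\ge c\,V_14^{-j}2^{-C(\varrho_0+j)},\qquad j\le C\sqrt l.$$

By (21), the gap is at least $o_l^2/2$. It is also positive at the finitely many indices $l\le K$. The theorem follows. □

## 5 Closing Remarks

For coercive problems of the form (1)–(2) and the stepsizes in (A3), every choice of momentum in $[0,1]$ leaves only polylogarithmically many inaccurate iterations. The proof needs both quadratic growth and the polyhedral shape of the solution set. The linear rate of [19] itself does not survive: FISTA can lose a full factor of $\log(1/\varepsilon)$ on a problem with three variables.

The results have three limits. The constants depend on the instance and may be large, so the theorems do not quantify any gain from acceleration. Theorem 1 does not say when the inaccurate iterations occur, so it gives no rate for the last iterate. Finally, our upper and lower bounds match for the weighted Lasso with $d=2$, but we have not determined the optimal exponent in general.

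## Appendix A: Proof of Lemma 3

Let $\bar g$ be the constant value of $\nabla f_2$ on $\operatorname{aff}\bar X$, and put $\psi_i(t)=w_i|t|+\bar g_it\ge0$. The set $\bar X$ is defined by the value of $Ax$ and the equations $\psi_i(x_i)=0$.

Take $I_0$ to be the set of coordinates that are not constant on $\bar X$. After changing the signs of some variables, $\psi_i(t)=2w_it_-$ for $i\in I_0$. Let $\mathbf e_i$ be the $i$th coordinate vector, let $\pi$ be the projection onto $\operatorname{aff}\bar X$, and set

$$\kappa_i=\|P\mathbf e_i\|,\qquad n_i=P\mathbf e_i/\kappa_i,\qquad s_i(x)=\pi(x)_i/\kappa_i\qquad(i\in I_0).$$

Put $z^k=y^k-\alpha_k(\nabla f_2(y^k)-\bar g)$. Then $Pz^k=Py^k$, and (9) gives $\|z^k-\pi(z^k)\|\le Ca_k$. Also $x_i^{k+1}=\operatorname{prox}_{\alpha_k\psi_i}(z_i^k)$. For $i\in I_0$, the number $\iota_i=x_i^{k+1}-z_i^k$ therefore lies in $[0,(z_i^k)_-]$, and it vanishes when $x_i^{k+1}>0$. Since $P\mathbf e_i=0$ for $i\notin I_0$,

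$$-Pr^k=\sum_{i\in I_0}\iota_i\kappa_in_i.\tag{30}$$

Let $T$ be an $I$-passage with $I$ concurrent and of rank one. We may assume that $a_k$ is not identically zero on $T$. If $\Lambda>C_0/\min_i\kappa_i$, then (9) and (16) give $x_i^k>0$ on $T$ for $i\in I_0\setminus I$. So only indices in $I$ contribute to (30) when $k,k+1\in T$.

All $s_i$ with $i\in I$ equal one function $s$, with gradient $\bar n$. Indeed, they have a common zero and parallel unit gradients, and opposite gradients would force them to vanish on $\bar X$. In particular, $\sum_{i\in I}\kappa_i^2=\sum_{i\in I}\langle\bar n,\mathbf e_i\rangle^2\le1$. Writing $\varsigma_k=s(x^k)$, we have

$$\varsigma_{k+1}=s(z^k)+\sum_{i\in I}\kappa_i\iota_i,\qquad s(z^k)=\varsigma_k+\beta_k(\varsigma_k-\varsigma_{k-1}).\tag{31}$$

Suppose that some $\iota_i$ is positive. Then $z_i^k<0$, so $s(z^k)\le Ca_k$. Moreover, every $i\in I$ satisfies $\iota_i\le\kappa_is(z^k)_-+Ca_k$. Hence

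$$\varsigma_{k+1}\le s(z^k)+s(z^k)_-+Ca_k\le C_1a_k,$$

with $C_1$ independent of $\Lambda$. We also require $\Lambda>C_1$.

Call $k$ *free* if $k,k+1\in T$ and $\varsigma_{k+1}>C_1a_k$. At a free index, $Pr^k=0$. Then (7) and (11) give $a_{k+1}\le\gamma a_k$, where $\gamma=\sqrt{1-2c_0}$.

In Lemma 2(a), the set $I'$ is now empty. So an epoch starting with $e_I>\varepsilon$ has at most $2M+1$ indices that are not free. Such indices contribute $O(\ell)$ to $N_T(\varepsilon)$.

It remains to count the free indices. By (31), a nonnegative increment of $\varsigma_k$ is followed by another one. Thus $T$ consists of a part on which $\varsigma_k$ decreases, followed by a part on which it does not decrease.

On the first part, consider $m_k=\min\{C_1a_k,\varsigma_k\}$. If $k$ is not free, then $m_{k+1}\le\varsigma_{k+1}\le m_k$. If $k$ is free, then $m_k=C_1a_k$ and $m_{k+1}\le\gamma m_k$. Hence $a_k$ contracts by the factor $\gamma$ from each free index to the next.

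On the second part, a free index is followed by a free index, apart from the last index of $T$, because

$$\varsigma_{k+2}\ge\varsigma_{k+1}>C_1a_k\ge C_1a_{k+1}.$$

So $a_k$ again decays geometrically along the free indices. Each part therefore has $O(\ell)$ free indices with $a_k>\varepsilon$. □

## Appendix B: Proof of Lemma 4

By homogeneity, normalize each state of the stage so that $V=1$. Consider the *prescribed evolution*, in which impulses in coordinate $i$ set $x_i^{k+1},\dots,x_i^{k+4}$ to zero and all other impulses vanish. This evolution is linear in the state, so every quantity it produces is affine in $\phi$. We compute it, select the subsegment, and check that the local system follows it there.

**The ideal collision.** First suppose that $\omega=0$ and $\beta_l=1$ for all $l$. Without impulses, $x_i^{k+m}=1-\phi-m$. By (23), $m$ steps after it takes effect, a unit impulse in coordinate $i$ has changed $p_i$ by $(1-\mu)(m+1)$, $p_{i'}$ by $-\mu(m+1)$, and $o$ by $\sqrt\mu\,H_m$. Here

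$$(H_0,\dots,H_4)=\big(1,\tfrac12,0,-\tfrac18,-\tfrac1{16}\big).$$

The resulting changes in $x_i$, for $m=0,\dots,4$, are

$$1,\qquad2-\nu,\qquad3-2\nu,\qquad4-\tfrac{11}4\nu,\qquad5-\tfrac{27}8\nu.$$

Put $\chi=1-(1-\nu)\phi$. Solving successively for the four impulses gives

$$\phi,\qquad\chi,\qquad\nu\chi,\qquad\nu^2\chi-\nu\phi/4.$$

Their sum is $S(\phi)$. After the collision, therefore, $u_i=E(\phi)$ and $u_{i'}=-D(\phi,\xi)$. At $\phi=\phi_*$, the values to three decimal places are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\iota_i^{k+m-1}$ | 0.813 | 0.721 | 0.473 | 0.177 | 0 |
| $o_{k+m}/\sqrt\mu$ | 0.813 | 1.127 | 0.833 | 0.312 | −0.052 |

For $l\ge k+3$ we have $o_{l+3}=-o_l/8$. Also $p_i^{k+5}\approx0.092$. Thus, at $\phi_*$, the following statements hold with strict margins:

(i) the four impulses are positive;

(ii) $c\le2^{l-k}|o_l|\le C$ for $l>k$;

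(iii) $p_i^l>0.08$ and $\sqrt\mu\,|o_l|<0.06$, and hence $x_i^l>0$, for $l\ge k+5$.

Fix $\delta$ so that these hold with strict margins on $\Phi$. We also require $E\ge\frac15$ on $\Phi$, and $\frac13\le D\le3$ on $\Phi\times[-2,0.6]$.

**The actual momentum.** Let $\tau=k'-k$, which is comparable to $\hat\varrho$. Since $1-\beta_l=O(1/l)$,

$$\sum_{l=k}^{k'}(1-\beta_l)=O(\hat\varrho/k)=O(\Delta).$$

The four impulses, and the values of $p_i$ and $o$ during the collision, differ from their ideal values by $O(\Delta)$. Afterwards, $\tilde o_l=2^{l-k}o_l$ satisfies

$$\tilde o_{l+1}=\tfrac12(1+\beta_l)\tilde o_l-\beta_l\tilde o_{l-1}.$$

For $\beta_l=1$, the matrix of this recurrence has eigenvalues $e^{\pm\mathrm i\pi/3}$, so it is an isometry in a fixed norm. The perturbations of this matrix have total size $O(\Delta)$. Hence $\tilde o_l$ stays within $O(\Delta)$ of its ideal value up to time $k'$.

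Likewise, uniformly for $\phi\in\Phi$ and $k+4\le l\le k'$,

$$u_i^l=E(\phi)+O(\Delta),\qquad u_{i'}^l=-D(\phi,\hat\xi)+O(\Delta).\tag{32}$$

So (i)–(iii) remain true up to time $k'$ if $\Delta_0$ is small.

**The next stage.** Let $S'=\nu^3-\nu/4>0$. Sum (32), and use $1\le\Delta\hat\varrho$ and $\varrho=\hat\varrho(1+O(\Delta))$. This gives

$$p_i^{k'}=\tau E(\phi)+O(\Delta\hat\varrho),\qquad p_{i'}^{k'}=-\tau\mu S'(\phi-\hat\phi)+O(\Delta\hat\varrho).\tag{33}$$

The function $p_{i'}^{k'}$ is affine on the fixed interval $\Phi$. For small $\Delta_0$, its slope therefore has magnitude comparable to $\hat\varrho$, and it vanishes at a point $\hat\phi+O(\Delta)$.

The new speed $V'=-u_{i'}^{k'}$ is affine in $\phi$ and lies in $[\frac14,4]$. So the new phase $\phi'=1-p_{i'}^{k'}/V'$ is a strictly monotone function of $\phi$. It equals $1$ at the zero of $p_{i'}^{k'}$ and falls below $0$ within distance $O(1/\hat\varrho)$ of that point. The preimage of $\Phi$ is thus an interval of length $O(1/\hat\varrho)$, lying within $O(\Delta)$ of $\hat\phi$. This interval defines the required subsegment.

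Equations (32) and (33) now give (25). The functions $V'$, $u_i^{k'}$ and $p_i^{k'}/\hat\varrho$ are affine on $\Phi$ and lie between positive constants. Hence $\xi'$ and $\log\varrho'$ are uniformly Lipschitz in $\phi$. Together with $\|\omega'\|=O(2^{-\tau})$, this proves (26).

Finally, on the selected subsegment we have $p_{i'}^l\ge c(1+k'-l)$ for $k\le l\le k'$, while $|o_l|\le C2^{-(l-k)}$. Since $\tau$ is large, $x_{i'}^l>0$ throughout. Together with (i) and (iii), this shows that the prescribed impulses are exactly those of the local system. The bounds (27) follow from (ii), (32) and the formulas for the impulses. □
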